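# An averaged Tseng's extragradient method with nearly optimal complexity for variational inequalities with a Minty solution in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Tseng-type method for variational inequalities on finite-dimensional Hadamard manifolds that needs only a continuous vector field and a Minty solution. Its outputs cluster only at solutions, and they converge if the field is pseudomonotone. For every concave modulus of continuity, with or without a lower curvature bound, we estimate the number of field evaluations needed to reach residual $\varepsilon$. The cost of auxiliary problems that involve no new evaluation is not counted. We prove a lower bound for deterministic methods in unrestricted dimension that matches this estimate up to a logarithm and constants, including a constant factor in $\varepsilon$. For Lipschitz fields, curvature costs at most a logarithm. For $\nu$-Hölder fields with no curvature bound, it changes the optimal order from $\varepsilon^{-2/\nu}$ to $\varepsilon^{-(1+\nu)/\nu^2}$, up to a logarithm. We also show that the unmodified Tseng's methods of Khammahawong, Kumam, Chaipunya and Plubtieng can fail for monotone Lipschitz fields.

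**MSC:** 47J20; 53C20; 65K15; 90C33; 90C60

**Keywords:** Hadamard manifold; Minty solution; Oracle complexity; Pseudomonotone vector field; Tseng's extragradient method

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and give a common form to optimality conditions, saddle point problems and equilibrium models. For a closed convex subset $K$ of a Hilbert space and an operator $T$, one seeks $x^*\in K$ with $\langle Tx^*,y-x^*\rangle\ge0$ for all $y\in K$. Tseng's extragradient method [2] is
$$y_n=\pi_K(x_n-\mu Tx_n),\qquad x_{n+1}=y_n+\mu(Tx_n-Ty_n).$$
It was designed for monotone Lipschitz operators and was extended to pseudomonotone ones in [3]. In Euclidean space much less is needed. Solodov and Svaiter [4] and Dang and Lan [5] replaced monotonicity by a Minty condition, and the latter obtained the complexity $O(\varepsilon^{-2/\nu})$ for $\nu$-Hölder operators.

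Now let $M$ be a Hadamard manifold, $K\subset M$ a nonempty closed geodesically convex set, and $T$ a vector field on $K$. Write $\log_x=\exp_x^{-1}$. Németh [6] posed the problem of finding $x^*\in K$ such that
$$\langle Tx^*,\log_{x^*}y\rangle\ge0\qquad\forall y\in K.\tag{1}$$
Extragradient methods on Hadamard manifolds were proposed in [7, 8]. They project onto half-spaces, which need not be convex when the curvature varies; see [9] for a recent discussion.

Tseng's method avoids such projections. It was carried over to manifolds by Chen et al. [10] and by Khammahawong et al. [11]. Theorems 1–3 of [11] assert its convergence for pseudomonotone Lipschitz fields under three step size rules. Their proofs use inequality (7) of that paper. Applied to two opposite vectors, this inequality forces $\log_xy=\log_xz+P_{x,z}\log_zy$, and hence the Euclidean law of cosines. Similar hidden flatness assumptions were noted in [12].

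The complexity bounds on manifolds known to us require monotonicity or convexity. For unconstrained monotone Lipschitz problems, the extragradient bounds in [13, 14] grow polynomially with $\zeta=1+\kappa R$. Here $-\kappa^2$ is a lower curvature bound and $R$ bounds the initial distance to a solution. For smooth convex–concave saddle problems, Roux et al. [15] reduced this dependence to a logarithm by using implicit steps.

In this paper we modify the method of [11] and obtain the following results.

1. The convergence asserted in [11] holds for the modified method, with continuity in place of Lipschitz continuity. If pseudomonotonicity is replaced by the existence of one Minty solution, the outputs remain bounded and all their cluster points solve (1) (Theorem 2).
2. Under the Minty condition, we bound the number of evaluations of $T$ for every concave modulus of continuity and every $\kappa\in[0,\infty]$ (Theorem 1). The method does not need to know the modulus or $R$.
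3. This bound is nearly optimal among deterministic methods when the dimension is unrestricted (Theorem 3). For the modulus $\Gamma t^\nu$ and large $\Lambda=R(\Gamma/\varepsilon)^{1/\nu}$, the complexity is
$$\Lambda^2\min\big\{\zeta^{\frac{1-\nu}{1+\nu}},\ \Lambda^{\frac{1-\nu}{\nu}}\big\},\tag{2}$$
up to a factor $\log\Lambda$ and constants depending on $\nu$.
4. Some modification is necessary: Theorems 1–3 of [11] are false as stated, even for a smooth monotone field in dimension three (Theorem 4).

Several ingredients are borrowed. The inner loop is the fixed point iteration for a proximal step that underlies Nemirovski's prox-method [16]. Inexact proximal steps were used to control curvature in [15, 17], and midpoint averaging is due to Krasnosel'skii [18]. The lower bound uses a resisting oracle in the sense of [19]. Negative curvature was used to hide a minimizer in [20–22]. We couple such a hidden point with a Lipschitz retraction of a Hilbert ball onto its sphere [23].

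Section 2 collects the geometric facts and defines the complexity bound. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 gives the counterexample, and Section 5 concludes.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional, complete, simply connected Riemannian manifold with sectional curvature in $[-\kappa^2,0]$. The value $\kappa=\infty$ is allowed and means that no lower bound is assumed. We denote by $P_{y,x}$ the parallel transport along the geodesic from $x$ to $y$. It is an isometry, and $P_{y,x}\log_xy=-\log_yx$. The metric projection $\pi_K$ is nonexpansive [24].

**Proposition 1** ([24]). *Let $x,y,q\in M$, and let $w$ be the midpoint of $x$ and $y$. Then*
$$\|\log_xy-\log_xq\|\le d(y,q),\tag{3}$$
$$d^2(x,y)\le\langle\log_xq,\log_xy\rangle+\langle\log_yq,\log_yx\rangle,\tag{4}$$
$$d^2(w,q)\le\tfrac12d^2(x,q)+\tfrac12d^2(y,q)-\tfrac14d^2(x,y).\tag{5}$$

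**Lemma 1.** *For $u,q\in M$ and $b\in T_uM$,*
$$d^2(\exp_ub,q)\le\|\log_uq-b\|^2+d(u,q)\min\{\kappa\|b\|^2,4\|b\|\},$$
*where the minimum is $4\|b\|$ if $\kappa=\infty$.*

*Proof.* Put $D=d(u,q)$. For finite $\kappa$, the comparison inequality of Zhang and Sra [25] states that
$$d^2(\exp_ub,q)\le D^2-2\langle b,\log_uq\rangle+\kappa D\coth(\kappa D)\|b\|^2.$$
Since $t\coth t\le1+t$, this gives the first bound. The second follows from $d^2(\exp_ub,q)\le(D+\|b\|)^2=(D-\|b\|)^2+4D\|b\|$. ∎

**Lemma 2.** *Let $z,u\in K$ and $w\in T_uM$. There is $y\in K$ such that*
$$\langle P_{y,u}w-\log_yz,\log_yq\rangle\ge0\qquad\forall q\in K.$$
*Every such $y$ satisfies $d(z,y)\le\|w\|$.*

*Proof.* By Németh's theorem [6], a variational inequality with a continuous field on a nonempty compact convex set has a solution. Apply this on the intersection of $K$ with the closed ball of radius $\|w\|+1$ about $z$. The choice $q=z$ gives $d(z,y)\le\|w\|$. So $y$ is interior to the ball, and the inequality extends to all $q\in K$. ∎

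**Definition 1.** A point $p\in K$ is a *Minty solution* if $\langle Ty,\log_yp\rangle\le0$ for all $y\in K$. The field $T$ is *pseudomonotone* if, for $x,y\in K$, $\langle Tx,\log_xy\rangle\ge0$ implies $\langle Ty,\log_yx\rangle\le0$. It is *monotone* if the sum of these two inner products is always nonpositive.

For a pseudomonotone field, every solution of (1) is a Minty solution.

**Definition 2.** The *residual* at $y\in K$ is
$$\operatorname{res}(y)=\min\{\varepsilon\ge0:\ \langle Ty,\log_yq\rangle\ge-\varepsilon\,d(y,q)\ \ \forall q\in K\}.$$

The residual vanishes exactly at the solutions of (1). It equals $\|Ty\|$ when $K=M$.

**Definition 3.** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. The field $T$ *has modulus $\omega$* on a set if $\|Ty-P_{y,x}Tx\|\le\omega(d(x,y))$ for all $x,y$ in that set.

We will often use that $\omega(t)/t$ is nonincreasing. For $R>0$ put
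$$m_R(t)=\min\{R,(1+\kappa R)t\},$$
with $m_R\equiv R$ if $\kappa=\infty$.

**Definition 4.** For $0<\varepsilon\le\omega(R)$, let $r\in(0,R]$ and $\ell\in(0,r]$ be the unique numbers with
$$\omega(r)=\varepsilon,\qquad\omega(\ell)\,m_R(\ell)=\varepsilon r.\tag{6}$$
We set
$$\mathcal N(\varepsilon)=\frac{R^2}{\ell\,m_R(\ell)}=\frac{R^2\,\omega(\ell)}{\varepsilon r\ell}.\tag{7}$$

Since $\ell\le r$, we have $\mathcal N(\varepsilon)\ge R^2/r^2\ge1$. For $\kappa=0$ we get $\mathcal N=R^2/r^2$, and for $\kappa=\infty$ we get $\mathcal N=R/\omega^{-1}(\varepsilon r/R)$.

## 3 Main results

We work under the following assumptions.

- **(H1)** There is a Minty solution $p\in K$.
- **(H2)** $T$ is continuous on $K$.

Both follow from the assumptions of [11].

Algorithm 1 performs a single step. It repeats the forward–backward part of Tseng's method until the correction is short enough, and only then applies the correction.

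---

**Algorithm 1** Tseng's step with inner iterations

**Input:** $z\in K$ and $\mu,S,\gamma>0$.

**Step 1.** Set $u_0=z$ and $i=1$.

**Step 2.** Find $u_i\in K$ such that
$$\langle\mu P_{u_i,u_{i-1}}Tu_{i-1}-\log_{u_i}z,\ \log_{u_i}q\rangle\ge0\qquad\forall q\in K,\tag{8}$$
and put $b_i=\mu(P_{u_i,u_{i-1}}Tu_{i-1}-Tu_i)$.

**Step 3.** If
$$\|b_i\|\,m_S(\|b_i\|)\le\gamma\mu,\tag{9}$$
return $z^+=\pi_K(\exp_{u_i}b_i)$ and the step size $\mu$.

**Step 4.** If $\|b_i\|>\frac12d(u_{i-1},u_i)$, halve $\mu$ and go to Step 1. Otherwise increase $i$ by one and go to Step 2.

---

Algorithm 2 chains these steps and averages the two ends of the chain. The gain from averaging pays for the errors caused by curvature.

---

**Algorithm 2** Averaged Tseng's extragradient method

**Initialization:** Choose $x_0\in K$ and $r_0,\varepsilon_0>0$. Write $\varepsilon_k=2^{-k}\varepsilon_0$, and set $n=k=0$.

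**Step 1.** Put
$$\tau_n=\frac{11r_n}{\varepsilon_k},\qquad S_n=(r_0^2+\dots+r_n^2)^{1/2},\qquad\gamma_n=\frac{r_n^2}{100\tau_n}.$$
Starting from $z=x_n$ and $\mu=\tau_n$, call Algorithm 1 repeatedly with $S=S_n$ and $\gamma=\gamma_n$, each time replacing $(z,\mu)$ by the returned pair. Stop when $d(x_n,z)\ge r_n$ or when the returned step sizes add up to $\tau_n$.

**Step 2.** If $d(x_n,z)\ge r_n$, let $x_{n+1}$ be the midpoint of $x_n$ and $z$, and let $r_{n+1}=r_n$.

**Step 3.** Otherwise let $x_{n+1}=x_n$ and $r_{n+1}=r_n/2$, and find $v\in K$ such that
$$\langle\tau_nP_{v,x_n}Tx_n-\log_vx_n,\ \log_vq\rangle\ge0\qquad\forall q\in K.\tag{10}$$
If
$$d(x_n,v)/\tau_n+\|Tv-P_{v,x_n}Tx_n\|\le\varepsilon_k,\tag{11}$$
output $y_k=v$ and increase $k$ by one.

Increase $n$ by one and return to Step 1.

---

We call one pass through Algorithm 2 a *round*, and a run of Algorithm 1 with a fixed $\mu$ a *trial*.

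**Remark 1.** Problems (8) and (10) are solvable by Lemma 2, and any solution may be taken. Problem (10), like (8) with $i=1$, is Step 1 of the algorithms in [11]. Each of these problems involves a single known value of $T$.

The step sizes in round $n$ are nonincreasing and have the form $2^{-j}\tau_n$, so their sum cannot jump over $\tau_n$. The sequence $\{\tau_n\}$ is nonincreasing. Finally, (10) and (11) give the stopping criterion
$$\operatorname{res}(y_k)\le\varepsilon_k,\qquad d(x_n,y_k)\le11r_n,\tag{12}$$
where $n$ is the round that outputs $y_k$.

The analysis rests on three lemmas. The first shows that the inner loop contracts as it would in a flat space.

**Lemma 3.** *In every trial, for $i\ge1$ and $q\in K$, whenever the points are defined,*
$$d(u_i,u_{i+1})\le\|b_i\|,\tag{13}$$
$$\|\log_{u_i}q-b_i\|^2\le d^2(z,q)-d^2(z,u_i)+\|b_i\|^2+2\mu\langle Tu_i,\log_{u_i}q\rangle.\tag{14}$$
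*If $z^+$ is returned in round $n$ from the point $u=u_i$, then $d(u,z^+)\le r_n$ and*
$$d^2(z^+,q)\le d^2(z,q)+2\mu\langle Tu,\log_uq\rangle+\frac{\mu}{\tau_n}\cdot\frac{r_n^2}{100}\Big(1+\frac{4d(u,q)}{S_n}\Big).\tag{15}$$

*Proof.* Write $u=u_i$, $u'=u_{i+1}$ and $b=b_i$. Inequality (8) reads
$$\langle\log_uz,\log_uq\rangle\le\langle\mu Tu+b,\log_uq\rangle.\tag{16}$$
For the index $i+1$ and $q=u$, it gives
$$\langle\log_{u'}z,\log_{u'}u\rangle\le\mu\langle P_{u',u}Tu,\log_{u'}u\rangle=-\mu\langle Tu,\log_uu'\rangle.$$
Add this to (16) with $q=u'$ and use (4). We obtain $d^2(u,u')\le\langle b,\log_uu'\rangle$, which proves (13).

By (3),
$$d^2(z,q)\ge d^2(z,u)+d^2(u,q)-2\langle\log_uz,\log_uq\rangle.$$
Inserting (16) gives (14).

Now suppose that (9) holds, and put $t=\|b\|$. Since $m_{S_n}(t)\ge\min\{r_n,t\}$ and $\gamma_n\mu\le r_n^2/100$, we have $t\le r_n\le S_n$. As $u\in K$, it follows that $d(u,z^+)\le t\le r_n$. Moreover,
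$$t^2\le t\,m_{S_n}(t)\le\gamma_n\mu,\qquad\min\{\kappa t^2,4t\}\le\frac{4}{S_n}\,t\,m_{S_n}(t)\le\frac{4\gamma_n\mu}{S_n}.$$
These bounds, Lemma 1, (14) and the nonexpansiveness of $\pi_K$ give (15). ∎

**Lemma 4.** *Suppose that (H1) holds, and let $R\ge\max\{r_0,d(x_0,p)\}$. Then $S_n\le4R$ in every round that is started. All points $x_n$ and all returned points $z^+$ lie within distance $2R$ of $p$. If there are infinitely many rounds, then $d(x_n,p)$ converges.*

*Proof.* Stop the run at any moment of round $n$. Let $\Delta$ be the largest distance from $p$ among $x_0,\dots,x_n$ and the points returned so far. Put
$$e_j=\frac{r_j^2}{100}\Big(5+\frac{4\Delta}{S_j}\Big),\qquad X^2=R^2+\sum_{j\le n}e_j.$$
Apply (15) in round $j$ with $q=p$. The inner product is nonpositive, $d(u,p)\le\Delta+r_j$, and the step sizes add up to at most $\tau_j$. So every point $z$ returned in that round satisfies
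$$d^2(z,p)\le d^2(x_j,p)+e_j.$$
If the round ends in Step 2, then (5) gives
$$d^2(x_{j+1},p)\le d^2(x_j,p)+e_j-r_j^2/4.\tag{17}$$
Otherwise $x_{j+1}=x_j$.

It follows that $\Delta\le X$, and that the rounds $j<n$ ending in Step 2 contribute at most $4X^2$ to $S_n^2$. The other rounds, including round $n$, have distinct radii of the form $2^{-i}r_0$, so they contribute at most $2r_0^2$. Hence $S_n^2\le6X^2$.

With $S_{-1}=0$ we have $r_j^2/S_j\le2(S_j-S_{j-1})$. Therefore
$$X^2-R^2\le\frac{5S_n^2+8\Delta S_n}{100}\le\frac{30+8\sqrt6}{100}X^2\le\frac{X^2}{2}.$$
Thus $X^2\le2R^2$, so $\Delta\le2R$ and $S_n\le4R$.

Finally, (17) gives $d^2(x_{j+1},p)\le d^2(x_j,p)+(5+8R/r_0)r_j^2/100$ for all $j$. The added terms are summable, which proves the last assertion. ∎

The next lemma shows that a chain which fails to leave a small ball certifies a small residual.

**Lemma 5.** *Let $T$ have modulus $\omega$ on the set of points where it is evaluated. If round $n$ reaches Step 3 of Algorithm 2 and $\omega(r_n)\le\varepsilon_k/220$, then (11) holds.*

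*Proof.* Write $x,r,\tau$ for $x_n,r_n,\tau_n$, and put $L=d(x,v)$. The hypothesis gives $\tau\omega(t)\le t/20$ for all $t\ge r$.

Suppose that $L>10r$. Every point $z^+$ returned in this round lies within $r$ of $x$. By Lemma 3, the corresponding point $u$ lies within $2r$ of $x$. Hence $d(u,v)\le1.2L$, and (3) gives
$$\langle\log_vx,\log_vu\rangle\ge L(L-2r)\ge0.8L^2.$$
Comparing both $P_{v,u}Tu$ and $P_{v,x}Tx$ with $Tv$, and using (10) with $q=u$, we get
$$\begin{aligned}\tau\langle Tu,\log_uv\rangle&=-\tau\langle P_{v,u}Tu,\log_vu\rangle\\&\le-\langle\log_vx,\log_vu\rangle+\tau\big(\omega(1.2L)+\omega(L)\big)\cdot1.2L\le-0.6L^2.\end{aligned}$$
Now sum (15) with $q=v$ over the round. The step sizes add up to $\tau$ and $S_n\ge r$, so
$$0\le L^2-1.2L^2+(r^2+5rL)/100<0.$$
This contradiction shows that $L\le10r$. The left side of (11) is therefore at most $10r/\tau+\omega(10r)\le10.5\,r/\tau\le\varepsilon_k$. ∎

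We can now bound the complexity of Algorithm 2.

**Theorem 1.** *Suppose that (H1) holds and that $T$ has modulus $\omega$ on $K$, or merely on the set of points where Algorithm 2 evaluates it. Let $\varepsilon_0\le\omega(r_0)$ and $R\ge\max\{r_0,d(x_0,p)\}$. Then, for every $k\ge0$, the algorithm outputs a point $y_k$ with $\operatorname{res}(y_k)\le\varepsilon_k$ after a total of at most*
$$600\,N\log_2(2N),\qquad N=\mathcal N(10^{-4}\varepsilon_k),$$
*evaluations of $T$.*

*Proof.* Let $r$ and $\ell$ be given by (6) for $\varepsilon=10^{-4}\varepsilon_k$. We consider only the rounds started before $y_k$ is output.

*Number of rounds.* We claim that $\omega(r_n)\ge\varepsilon_j/440$, where $\varepsilon_j$ is the tolerance in force in round $n$. This holds for $n=0$. Since $\omega(t/2)\ge\omega(t)/2$, it is preserved when the radius and the tolerance are both halved. If only the radius is halved, then $\omega(r_n)>\varepsilon_j/220$ by Lemma 5, so it is again preserved.

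Hence $r_n\ge r$. By Lemma 4 there are at most $16R^2/r^2\le16N$ rounds, and $\sum r_n\le16R^2/r$. We also have
$$\gamma_n\ge\frac{r\varepsilon_k}{1100}\ge8\varepsilon r,\qquad\tau_n\le\frac{11r_n}{\varepsilon_k}.$$

*Number of trials.* Suppose that a trial ends by halving $\mu$ at index $i$, and put $t=\|b_i\|>0$. Then $d(u_{i-1},u_i)<2t$, so
$$t\le\mu\omega(2t)\le2\mu\omega(t).\tag{18}$$
Since (9) fails and $m_{S_n}\le4m_R$, we obtain $8\omega(t)m_R(t)>\gamma_n\ge8\varepsilon r$. Thus $t>\ell$ by (6), and (18) yields $\mu\ge\ell/(2\omega(\ell))$.

Every step size tried in round $n$ therefore satisfies
$$\tau_n/\mu\le a_n:=1+4\tau_n\omega(\ell)/\ell.$$
The round has at most $a_n$ trials that return a point and at most $\log_2a_n\le a_n$ other trials. By (7),
$$\sum a_n\le16N+\frac{44\,\omega(\ell)}{\varepsilon_k\ell}\cdot\frac{16R^2}{r}\le17N.$$
So there are at most $34N$ trials in all.

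*Length of a trial.* Suppose that a trial continues beyond index $i\ge1$. Then $\|b_1\|\le\frac12d(z,u_1)$, and (14) with $q=p$ gives $3\|b_1\|^2\le d^2(z,p)\le4R^2$. By Step 4 and (13), $\|b_j\|\le\frac12\|b_{j-1}\|$ for $2\le j\le i$. Hence $\|b_i\|\le2^{2-i}R$.

On the other hand, (9) fails at index $i$, so
$$4R\|b_i\|>\gamma_n\mu\ge\frac{r^2}{100a_n}.$$
Thus $2^i<1600a_nR^2/r^2<2^{15}N^2$. Including $Tz$, a trial uses at most $17+2\log_2N$ evaluations.

Step 3 of Algorithm 2 adds at most one evaluation per round. So $y_k$ is output, and the total is at most $34N(17+2\log_2N)+16N\le600N\log_2(2N)$. ∎

Since Theorem 1 allows any modulus, it gives convergence for all continuous fields.

**Theorem 2.** *Suppose that (H1)–(H2) hold. For any $x_0\in K$ and $r_0,\varepsilon_0>0$, Algorithm 2 outputs an infinite bounded sequence $\{y_k\}$, and every cluster point of this sequence solves (1). If every solution of (1) is a Minty solution, in particular if $T$ is pseudomonotone, then $\{x_n\}$ and $\{y_k\}$ converge to the same solution.*

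*Proof.* Let $R=\max\{r_0,d(x_0,p)\}$, and let $G$ bound $\|T\|$ on the points of $K$ within $2R$ of $p$. By Lemmas 2 and 4, we always have $d(z,u_1)\le\tau_0G$ and $d(x_n,v)\le\tau_0G$. By Step 4 and (13), $d(u_i,u_{i+1})\le\frac12d(u_{i-1},u_i)$. So all evaluations take place in a compact set $K_0\subset K$.

The function $(x,y)\mapsto\|Ty-P_{y,x}Tx\|$ is continuous on $K_0\times K_0$ and vanishes on the diagonal. Its supremum over $d(x,y)\le t$ is bounded in $t$ and tends to zero with $t$. The same is true of the least concave majorant of this supremum. Adding $\varepsilon_0t/r_0$ to the majorant gives a modulus to which Theorem 1 applies.

Thus all $y_k$ exist and lie in $K_0$. By (12) and continuity, their cluster points solve (1).

Let $x^*$ be such a cluster point, and suppose that it is a Minty solution. Lemma 4 gives $r_n\to0$, so by (12) $x^*$ is also a cluster point of $\{x_n\}$. Lemma 4 applied to $x^*$ shows that $d(x_n,x^*)$ converges. Hence $x_n\to x^*$, and $y_k\to x^*$ by (12). ∎

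Next we show that Theorem 1 is nearly optimal. We need a field that points towards a hidden point but reveals that point only slowly.

**Lemma 6.** *Let $0<\ell\le R$ and $m=m_R(\ell)$, and suppose that $N=\lfloor R^2/(16\ell m)\rfloor\ge1$. There are a Hadamard manifold $Y$ of constant curvature in $[-\kappa^2,0]$, a point $o\in Y$ and a map $\pi:Y\to\mathbb R^{2N+1}$ with the following property. To each orthonormal basis $f_1,\dots,f_{2N+1}$ of $\mathbb R^{2N+1}$ one can assign a point $p\in Y$ and a field $V$ on $Y$ such that:*

*(i) $d(o,p)\le R$, $\|V\|\le2$, and $V$ is $(34/\ell)$-Lipschitz;*

*(ii) $\langle Vw,\log_wp\rangle\ge0$ for all $w$, and $\langle Vw,\log_wp\rangle\ge m/64$ if $d(w,p)\ge R/4$;*

*(iii) if $i\le N$ and $\pi(w)\in\operatorname{span}(f_1,\dots,f_{2i-1})$, then $d(w,p)\ge R/2$, and $Vw$ is determined by $w$ and $f_1,\dots,f_{2i}$.*

*Proof.* For a coordinate vector $\xi$, let $t_j$ be the point of $[-1,1]$ nearest to $\xi_j$, and define
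$$\sigma_j=\sum_{l<j}t_l^2,\qquad W_j(\xi)=t_j(1-\sigma_j)_+.$$
The coordinate $W_j$ depends only on the $\xi_l$ with $l\le j$, and it vanishes if $\sum_{l<j}\xi_l^2\ge1$.

The sum of $t_j^2$ over the indices with $\sigma_j<1$ is at most $2$, so $\|W\|\le\sqrt2$. For those indices $|d\sigma_j|\le2\|d\xi\|$ almost everywhere. Hence $W$ is Lipschitz with constant $1+2\sqrt2\le4$. Finally,
$$\langle W(\xi),\xi\rangle\ge\sum_jt_j^2(1-\sigma_j)_+\ge\int_0^{\min\{1,\|\xi\|^2\}}(1-s)\,ds.\tag{19}$$
The integral is nonnegative, and it equals $1/2$ if $\|\xi\|\ge1$.

Put $\kappa_0=\min\{\kappa,1/\ell\}$. Then
$$\max\{1,\kappa_0R\}\,\ell\le m\le(1+\kappa_0R)\ell.$$
Since $N\ge1$, we also have $\ell\le R/4$.

*Case 1: $\kappa_0R\le8$.* Take $Y=\mathbb R^{2N+1}$, $o=0$ and $\pi=\mathrm{id}$. In the coordinates given by the basis, let
$$p=\ell\sum_{i\le N}f_{2i}+\frac R2f_{2N+1},\qquad Vw=W\Big(\frac{p-w}{\ell}\Big).$$
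Property (i) holds because $N\ell^2\le R^2/16$. Property (ii) follows from (19) and $m\le9\ell$. In (iii), the last coordinate of $p-w$ is $R/2$. Coordinate $2i$ of $(p-w)/\ell$ equals $1$, so all later coordinates of $Vw$ vanish.

*Case 2: $\kappa_0R>8$.* Rescale lengths so that $\kappa_0=1$. Then $R>8$, $\ell\le1$ and $R\ell\le m\le2R\ell$. Let $Y$ be the half-space of points $(x,h)\in\mathbb R^{2N+1}\times(0,\infty)$ with the hyperbolic metric $(|dx|^2+dh^2)/h^2$. Take $o=(0,1)$ and $\pi(x,h)=x$. Put
$$\theta=\ell/2,\qquad\beta_i=(1-\theta^2)^{(i-1)/2},\qquad a=\theta\sum_{i\le N}\beta_if_{2i}+\beta_{N+1}f_{2N+1}.$$
The part of $a$ in $\operatorname{span}(f_{2i},\dots,f_{2N+1})$ has norm $\beta_i$. In particular $|a|=1$. Also $\beta_{N+1}\ge e^{-\theta^2N}\ge e^{-R/4}$.

Let $p=(a,h_p)$ with $h_p=3e^{-R}$. The distance $\rho$ from $(x,h)$ to $p$ satisfies
$$\cosh\rho=\frac{\Sigma}{2hh_p},\qquad\Sigma=|x-a|^2+h^2+h_p^2.$$
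At $o$ this gives $\cosh\rho\le3/(2h_p)\le\cosh R$, so $d(o,p)\le R$.

Consider the field $F=-\nabla\ln\cosh\rho$, that is, $Fw=(\tanh\rho/\rho)\log_wp$. The Hessian of $\ln\cosh\rho$ has eigenvalues $1$ and $\cosh^{-2}\rho$, so $F$ is $1$-Lipschitz. In the orthonormal frame $E_0=h\partial_h$, $E_j=hf_j$, its coordinate vector $g$ is
$$g_0=1-\frac{2h^2}{\Sigma},\qquad g_j=\frac{2h\langle a-x,f_j\rangle}{\Sigma}\quad(j\ge1).$$
Let $V$ have the coordinates $W(2g/\theta)$ in this frame, with the index $0$ coming first.

For $i,j\ge1$ we have $\nabla_{E_i}E_j=\delta_{ij}E_0$ and $\nabla_{E_i}E_0=-E_i$, and the frame is parallel in the direction $E_0$. So the covariant derivative of the frame in any unit direction has operator norm at most $1$. Hence $g$ is $2$-Lipschitz, and $V$ is Lipschitz with constant $16/\theta+2\le34/\ell$. This proves (i).

By (19), $\langle V,F\rangle\ge0$ everywhere. If $\rho\ge R/4$, then $\|g\|=\tanh\rho\ge1/2$, so $\langle V,F\rangle\ge\theta/4$. In that case $\langle Vw,\log_wp\rangle\ge R\theta/16\ge m/64$, which proves (ii).

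Finally, let $x\in\operatorname{span}(f_1,\dots,f_{2i-1})$. Then
$$\cosh\rho\ge|x-a|/h_p\ge\beta_{N+1}/h_p\ge e^{3R/4}/3\ge e^{R/2},$$
so $\rho\ge R/2$. Since $|x-a|^2=|x|^2-2\langle x,a\rangle+1$, the numbers $\Sigma$ and $g_0,\dots,g_{2i}$ are determined by $w$ and $f_1,\dots,f_{2i}$. Moreover $g_{2i}^2=\theta^2\sum_{j\ge2i}g_j^2$, and therefore
$$\sum_{j\le2i}g_j^2\ge\theta^2\|g\|^2\ge\theta^2/4.$$
Thus $W_j(2g/\theta)=0$ for $j>2i$, which proves (iii). ∎

A *deterministic method* knows $M$, $K$, $x_0$, $\omega$, $R$ and $\varepsilon$. It chooses each query point as an arbitrary function of the values of $T$ received so far. Its output counts as a query.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\omega$ be a modulus, $\kappa\in[0,\infty]$, $R>0$ and $0<C\varepsilon\le\omega(R)$. There are a Hadamard manifold $M$, with curvature in $[-\kappa^2,0]$ and dimension $O(\mathcal N(C\varepsilon))$, and a point $x_0\in M$ such that, for every deterministic method, some field $T$ on $K=M$ satisfies the following:*

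*(i) $T$ has modulus $\omega$ and a Minty solution within distance $R$ of $x_0$;*

*(ii) $\|T\|>\varepsilon$ at each of the first $\lfloor\mathcal N(C\varepsilon)/16\rfloor$ query points.*

*Proof.* By the theorem of Benyamini and Sternfeld [23], the closed unit ball of an infinite-dimensional Hilbert space $\mathcal H$ admits a Lipschitz retraction onto its unit sphere. Fix one such space and retraction, and compose the retraction with the projection onto the ball. We obtain an $L$-Lipschitz map $Q:\mathcal H\to\mathcal H$, with $L\ge2$, such that $\|Q\xi\|=1$ for all $\xi$ and $Q\xi=\xi/\|\xi\|$ for $\|\xi\|\ge1$. In particular $\langle Q\xi,\xi\rangle\ge-1$.

Put $C=2L+4360$. Let $r$ and $\ell$ be given by (6) for $C\varepsilon$, and let $m=m_R(\ell)$. We may assume that $N=\lfloor\mathcal N(C\varepsilon)/16\rfloor\ge1$. With $Y$ and $o$ from Lemma 6, set
$$M=\mathbb R^{2N}\times Y,\qquad x_0=(0,o).$$
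For a basis $(f_j)$ and a linear isometry $\iota:\mathbb R^{2N}\to\mathcal H$, define
$$T(z,w)=\big(2\varepsilon\chi(w)\,\iota^*Q(\iota z/r),\ -\eta Vw\big),$$
where
$$\chi(w)=\min\{1,(4d(w,p)/R-1)_+\},\qquad\eta=\frac{128\,\varepsilon r}{m}=\frac{128\,\omega(\ell)}{C}.$$

The point $(0,p)$ is within $R$ of $x_0$. It is a Minty solution, because Lemma 6(ii) gives
$$\langle T(z,w),\log_{(z,w)}(0,p)\rangle\le2\varepsilon r\chi(w)-\eta\langle Vw,\log_wp\rangle\le0.$$

For $x,y\in M$ at distance $t$, the bound $r\le R$ and Lemma 6(i) give
$$\|Ty-P_{y,x}Tx\|\le2\varepsilon(L+4)\min\{1,t/r\}+34\eta\min\{1,t/\ell\}.$$
Since $\omega(s)\min\{1,t/s\}\le\omega(t)$ for all $s>0$, the right side is at most $(2L+8+4352)\omega(t)/C=\omega(t)$. This proves (i) for every choice of $(f_j)$ and $\iota$.

We now choose these data while the method runs. Let $(z_i,w_i)$ be query number $i\le N$. Choose $f_{2i-1}$ and $f_{2i}$, keeping the system orthonormal, so that $\pi(w_i)\in\operatorname{span}(f_1,\dots,f_{2i-1})$. Extend the partially defined isometry $\iota$ first so that its domain contains $z_i$, and then so that its range contains $Q(\iota z_i/r)$. This uses at most two new dimensions of $\mathbb R^{2N}$.

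By Lemma 6(iii), $\chi(w_i)=1$, and $T(z_i,w_i)$ is now the same for all completions of $(f_j)$ and $\iota$. Return this value. Its first component has norm $2\varepsilon$. After $N$ queries, any completion gives a field that agrees with all the answers, which proves (ii). ∎

**Corollary 1.** *Let $\omega(t)=\Gamma t^\nu$ with $0<\nu\le1$, and put $\Lambda=R(\Gamma/\varepsilon)^{1/\nu}$ and $\zeta=1+\kappa R$. Consider the problems (1), in all finite dimensions, with curvature in $[-\kappa^2,0]$, modulus $\omega$ and a Minty solution within distance $R$ of $x_0$. Let $B$ denote the quantity (2). If $\Lambda$ exceeds a constant depending on $\nu$, then the least number of evaluations with which a deterministic method can guarantee residual at most $\varepsilon$ lies between $c_\nu B$ and $C_\nu B\log\Lambda$, where $c_\nu,C_\nu>0$ depend only on $\nu$.*

*Proof.* Equations (6) give $R/r=\Lambda$ and $r/\ell=\min\{\Lambda^{1/\nu},\zeta^{1/(1+\nu)}\}$. Hence $\mathcal N(\varepsilon)=\Lambda^2(r/\ell)^{1-\nu}=B$, and $\Lambda^2\le B\le\Lambda^{1+1/\nu}$. Multiplying $\varepsilon$ by an absolute constant changes $B$ by a factor bounded in terms of $\nu$. Apply Theorem 3, and Theorem 1 with $r_0=R$, $\varepsilon_0=\varepsilon$ and $k=0$. ∎

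**Remark 2.** Under the assumptions of [11] we have $\nu=1$ and $\Lambda=\Gamma R/\varepsilon$. Algorithm 2 with $\kappa=\infty$, initialized as in Theorem 1, then needs $O(\Lambda^2\log\Lambda)$ evaluations on every Hadamard manifold, with an absolute implied constant.

## 4 A counterexample

For $K=M$ and a constant step size, the method of [11] is
$$y_n=\exp_{x_n}(-\mu Tx_n),\qquad x_{n+1}=\exp_{y_n}\mu(P_{y_n,x_n}Tx_n-Ty_n).\tag{20}$$
In the following example, a region of strong negative curvature reflects every correction step away from the solution.

**Theorem 4.** *Let $\mu>0$ and $\lambda\in(0,1)$. There are a three-dimensional Hadamard manifold, a smooth monotone $(\lambda/\mu)$-Lipschitz field $T$ with a unique zero $p$, and a point $x_0\ne p$, such that the sequence (20) does not converge and $d(x_n,p)$ is constant.*

*Proof.* Only the product $\mu T$ matters. We may therefore take $\mu=\lambda/2<1/2$ and look for a $2$-Lipschitz field.

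*A model.* On $\{(z,s)\in\mathbb R^2\times\mathbb R:|z|>1\}$, consider the metric $|dz|^2+h^2ds^2$ with $h=|z|-1$. Along a geodesic of speed $c$, the momentum $\alpha=h^2\dot s$ is constant, and
$$\ddot z=\frac{\alpha^2}{h^3}\frac{z}{|z|},\qquad h\ge\frac{|\alpha|}{c},\qquad|\ddot z|\le c|\dot s|.\tag{21}$$
In particular, geodesics with $\alpha\ne0$ exist for all time.

Let $J$ be the rotation by a right angle, and let $X=Jz+\delta\partial_s$ with a small $\delta>0$. Apply one step of (20), with the field $X$, to a point $x=(z,s)$ with $a=|z|\in(1,2/\mu]$. Denote the resulting points by $y$ and $x^+=\exp_yb$. Let $\varphi(a)$ be the value of $|z|$ at $x^+$. Below, the constants in $O(\cdot)$ depend only on $\mu$.

The geodesic $t\mapsto\exp_x(-tX)$ has momentum $-\delta h_x^2$. Along it, $|z|^2$ is strictly convex and has derivative zero at $t=0$, so $h$ increases. Hence $|\ddot z|\le\delta^2h_x$, and $s$ decreases by some $D_1\in(0,\mu\delta]$ between $x$ and $y$. The $z$-components of $y$ and $b$ are therefore
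$$z_y=z-\mu Jz+O(\delta^2h_x),\qquad b_z=-\mu^2z+O(\delta^2h_x).$$

The second geodesic, $t\mapsto\exp_y(tb)$, has momentum $\alpha=-\mu\delta(h_y^2-h_x^2)<0$ and speed $\|b\|=\mu^2a+O(\delta)$. So $\varphi$ is well defined and continuous. Also,
$$|z_y+b_z|=\beta a+O(\delta^2),\qquad\beta=\sqrt{1-\mu^2+\mu^4}<1.$$

*A step that preserves $|z|$.* For $a=2/\mu$ and $\delta=0$, the second geodesic is a straight segment in the region $|z|\ge2$. By continuous dependence on the initial data, $\varphi(2/\mu)<2/\mu$ for small $\delta$.

For fixed $\delta>0$ and $a\downarrow1$, we have $h_x\to0$ and $h_y\to\sqrt{1+\mu^2}-1>0$. So $|\alpha|/\|b\|$ stays bounded away from zero, and (21) gives $\varphi(a)>a$ near $1$. Hence $\varphi(a)=a$ for some $a$, which we fix.

Let $D_2$ be the decrease of $s$ along the second geodesic. By (21), the $z$-component of $x^+$ differs from $z_y+b_z$ by at most $\|b\|D_2$. Therefore
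$$(1-\beta)a-O(\delta^2)\le(\mu^2a+O(\delta))D_2,$$
and $D_2\ge1-\beta$ for small $\delta$.

Translate in $s$ so that $s_x=(D_1+D_2)/2$. Then $s_{x^+}=-s_x$. For small $\delta$, we also have
$$s_x>s_y=(D_2-D_1)/2\ge s_*:=(1-\beta)/3.$$

*The manifold and the field.* Both geodesic segments are compact subsets of $\{|z|>1\}$. Replace $h$ by a smooth, positive, convex, nondecreasing function of $|z|\in[0,\infty)$ that has slope at most $1$, is constant near $0$, and equals $|z|-1$ near these segments. It is obtained by mollifying $\max\{h_0,|z|-1\}$ with a small $h_0>0$.

By Bishop and O'Neill [26], a warped product over a Hadamard manifold with fibre $\mathbb R$ and a smooth positive convex warping function is complete and nonpositively curved. Thus $M=\mathbb R^2\times\mathbb R$ with the new metric is a Hadamard manifold.

Let $\sigma$ be a smooth odd nondecreasing function that vanishes only at $0$ and equals $1$ on $[s_*,\infty)$. It can be chosen independently of $\delta$. Put
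$$T=Jz+\delta\sigma(s)\partial_s.$$
The only zero of $T$ is $p=(0,0)$. For $\xi$ tangent to the factor $\mathbb R^2$ and $e=\partial_s/h$,
$$\nabla_\xi T=J\xi+\delta\sigma\langle\nabla h,\xi\rangle e,\qquad\nabla_eT=-\delta\sigma\nabla h+\delta\sigma'e.$$
The symmetric part of $\nabla T$ is $\delta\sigma'\,e\otimes e\ge0$, so $T$ is monotone. Moreover $\|\nabla T\|\le1+\delta(1+\max\sigma')\le2$ for small $\delta$.

The fields $T$ and $X$ agree at $x$ and $y$. So $x_0=x$ gives $x_1=\Psi x_0$, where $\Psi(z,s)=(Az,-s)$ for some rotation $A$. The isometry $\Psi$ preserves $T$ and fixes $p$. Hence $x_n=\Psi^nx_0$ for all $n$. The distance to $p$ is constant, and the coordinate $s$ alternates between $s_x$ and $-s_x$. ∎

**Remark 3.** Theorem 4 contradicts Theorem 1 of [11] for every value $\mu\Gamma=\lambda\in(0,1)$. For Algorithms 2 and 3 of [11], take $\lambda$ equal to their parameter $\tau$, and $\mu$ equal to their initial step size. Both rules then keep the step size $\mu$ and generate (20). So for every choice of parameters, there is a problem on which Theorems 2 and 3 of [11] fail.

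## 5 Conclusions

Inner iterations and midpoint averaging make Tseng's method converge on every Hadamard manifold for continuous pseudomonotone problems that have a solution. Under the Minty condition alone, the resulting method is nearly optimal in its number of field evaluations, for every concave modulus and every curvature bound.

The results have three limitations. The upper bound does not count the work needed to solve (8) and (10) or to project onto $K$. The lower bound concerns deterministic methods in high dimension, and its fields are not claimed to be pseudomonotone. Finally, we do not know whether the logarithmic gap can be closed in general.
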